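# On the rank of disjunctive cuts without splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal L$ be a family of full-dimensional lattice-free polyhedra in $\mathbb R^m$, and let $P$ be a polyhedron in $\mathbb R^{m+n}$, all rational. Assuming that $\mathcal L$ contains the splits, Del Pia characterized the valid inequalities for $P\cap(\mathbb Z^m\times\mathbb R^n)$ that follow from finitely many disjunctive cuts of $\mathcal L$. He asked what remains true without this assumption. We give a new obstruction to finite rank that applies to every family. We show that it leads to an exact characterization when $\mathcal L$ consists of maximal lattice-free polyhedra and is closed under affine unimodular transformations. For these families we also characterize the lattice-free polyhedra all of whose cuts have finite rank. Finally, among arbitrary families, we determine those for which Del Pia's criterion is correct on all polytopes. They are exactly the families that produce the integer hull of every pure integer polytope in finitely many steps.

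## 1 Introduction

A lattice-free polyhedron defines a disjunction that all integral points satisfy, and hence a class of cutting planes. A basic question is which inequalities a family of such disjunctions can derive in finitely many steps. Cook, Kannan and Schrijver [7] showed that split disjunctions do not derive all valid inequalities for a mixed integer set. Dey and Louveaux [10] and Basu, Cornuéjols and Margot [6] identified the intersection cuts that they do derive, and Del Pia [8] settled the question for every family containing the splits. He left open whether his results have analogues for other families. We answer this for the families defined by a list of shapes of maximal lattice-free sets, such as a class of triangles or of simplices.

Throughout, polyhedra are rational, while points and affine functions may be real. Given a polyhedron $P\subseteq\mathbb R^{m+n}$, let $P_I$ be the convex hull of its *$x$-integral* points, those in $\mathbb Z^m\times\mathbb R^n$. The set $P_I$ is a polyhedron, and if it is nonempty it has the same recession cone as $P$ [14]. We write "rec" for the recession cone and "proj" for the projection onto the $x$-variables. For an inequality $cx+dy\le\gamma$, let $P^\ge$ and $P^>$ be the sets of points of $P$ with $cx+dy\ge\gamma$ and with $cx+dy>\gamma$. We write $P_I^\ge$ for $(P_I)^\ge$.

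A full-dimensional polyhedron $L\subseteq\mathbb R^m$ is *lattice-free* if its interior has no integral point. It is *maximal* if no other lattice-free polyhedron contains it. A *split* is a set $\{x:\beta\le ax\le\beta+1\}$ with $a\in\mathbb Z^m$ primitive and $\beta\in\mathbb Z$. For each facet of $L$ we fix a *facet function*: a rational affine function that vanishes on the facet and is positive on $\operatorname{int}L$.

An inequality is an *$L$-disjunctive cut* for $P$ if it is valid for $\{(x,y)\in P:s(x)\le0\}$ for every facet function $s$ of $L$. These cuts define a polyhedron $R_L(P)\subseteq P$ [5], which has the same $x$-integral points as $P$.

By a *family* we mean a nonempty set $\mathcal L$ of full-dimensional lattice-free polyhedra in $\mathbb R^m$. An *iterate* of $P$ is a polyhedron $R_{L_k}(\cdots R_{L_1}(P)\cdots)$ with $k\ge0$ and $L_1,\dots,L_k\in\mathcal L$. Following [8], an inequality has *finite $\mathcal L$-rank* if it is valid for some iterate. A polyhedron $M$ is *$\mathcal L$-included* if $\operatorname{relint}M\subseteq\operatorname{int}L$ for some $L\in\mathcal L$. Theorem 1 of [8] states that, if $\mathcal L$ contains the splits, an inequality valid for $P_I$ has finite $\mathcal L$-rank if and only if

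$$\text{every face of }\operatorname{proj}P_I^\ge\text{ that meets }\operatorname{proj}P^>\text{ is }\mathcal L\text{-included.}\tag{$*$}$$

Without splits, every face imposes a condition, which compares two numbers. Let $M\subseteq\mathbb R^m$ be a nonempty polyhedron. If $M\subseteq L$, let $\operatorname{codim}_L(M)$ be the codimension of the smallest face of $L$ containing $M$. This is the rank of the set of facet functions of $L$ that vanish on $M$. If $M\not\subseteq L$, set $\operatorname{codim}_L(M):=\infty$. The first number is

$$\operatorname{codim}_{\mathcal L}(M):=\min_{L\in\mathcal L}\operatorname{codim}_L(M).$$

It is zero exactly when $M$ is $\mathcal L$-included. The second number is the dimension of the polyhedron

$$\Lambda(M):=\{\ell\text{ affine on }\mathbb R^m:\ \ell=0\text{ on }M,\text{ and }cx+dy\le\gamma+\ell(x)\text{ is valid for }P\},$$

with $\dim\emptyset=-1$. Thus $\Lambda(M)$ records the ways of tilting the inequality around $M$ so that it holds on $P$.

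We call a family *invariant* if it is closed under affine unimodular transformations. Our main result is the following.

**Theorem 1.** *Let $\mathcal L$ be an invariant family of maximal lattice-free polyhedra. Let $P$ be a polyhedron, and let $cx+dy\le\gamma$ be valid for $P_I$ but not for $P$. This inequality has finite $\mathcal L$-rank if and only if*

*(i) $\dim\operatorname{proj}\operatorname{rec}P^\ge\le\dim\operatorname{rec}L$ for some $L\in\mathcal L$, and*

*(ii) $\operatorname{codim}_{\mathcal L}(M)\le\dim\Lambda(M)+1$ for every nonempty face $M$ of $\operatorname{proj}P_I^\ge$.*

*Both conditions are necessary for every family, invariant and maximal or not.*

Condition (i) is automatic when $P$ is a polytope. In that case maximality can be replaced by the weaker assumption that the interiors of the members of $\mathcal L$ cover $\mathbb R^m\setminus\mathbb Z^m$.

We will see that $\Lambda(M)$ is empty precisely when $M$ meets $\operatorname{proj}P^>$. For those faces, (ii) is the requirement in $(*)$. Every other face lies in a bounding hyperplane of a split, so it satisfies (ii) whenever the splits are available. This is why the obstruction in (ii) is not visible in [8].

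A full-dimensional lattice-free polyhedron $K$ has *finite $\mathcal L$-rank* if every $K$-disjunctive cut, for every polyhedron $P$, has finite $\mathcal L$-rank. The next result is the analogue of Corollary 2 of [8].

**Corollary 2.** *Let $\mathcal L$ be an invariant family of maximal lattice-free polyhedra. A full-dimensional lattice-free polyhedron $K$ has finite $\mathcal L$-rank if and only if $\dim\operatorname{rec}K\le\dim\operatorname{rec}L$ for some $L\in\mathcal L$, and*
$$\operatorname{codim}_{\mathcal L}(N)\le\operatorname{codim}_K(N)\quad\text{for every nonempty face }N\text{ of }K_I.$$

Our proofs also show exactly how far the hypothesis of [8] can be weakened, for polytopes, if $(*)$ is to remain the criterion. Here no invariance or maximality is assumed. A hyperplane is *integral* if it is rational and contains an integral point.

**Corollary 3.** *For any family $\mathcal L$, the following are equivalent.*

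*(a) For every $n\ge0$ and every polytope $P\subseteq\mathbb R^{m+n}$, an inequality valid for $P_I$ has finite $\mathcal L$-rank if and only if $(*)$ holds.*

*(b) For every polytope $P\subseteq\mathbb R^m$, every inequality valid for $P_I$ has finite $\mathcal L$-rank.*

*(c) The interiors of the members of $\mathcal L$ cover $\mathbb R^m\setminus\mathbb Z^m$. Moreover, for every closed half-space $H$ bounded by an integral hyperplane, and every bounded subset $B$ of that hyperplane, some $L\in\mathcal L$ satisfies $B\subseteq L\subseteq H$.*

For instance, the maximal lattice-free simplices satisfy (c). In contrast, no finite list of shapes of maximal lattice-free polyhedra does, unless it includes the split.

Condition $(*)$ depends only on $P^\ge$ and $P_I$. For $m\ge3$, no criterion based on these two sets can cover the families of Theorem 1.

**Corollary 4.** *Let $m\ge3$, and let $\mathcal L$ consist of the unimodular images of $\{x\ge0:x_1+\dots+x_m\le m\}$. There are polytopes $P'\subset P\subset\mathbb R^m$ and an inequality valid for $P_I$ such that $P'_I=P_I$ and $(P')^\ge=P^\ge$, while the inequality has finite $\mathcal L$-rank with respect to $P'$ but not with respect to $P$.*

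In the example, $x_1\le0$ becomes derivable once the opposite inequality $x_1\ge0$ is added. With two integer variables the criterion is simpler.

**Corollary 5.** *In the setting of Theorem 1, let $m=2$ and let $\operatorname{proj}P^\ge$ be bounded. The inequality has finite $\mathcal L$-rank if and only if $\operatorname{proj}P_I^\ge$ is contained in a member of $\mathcal L$.*

Suppose that $\mathcal L$ consists of finitely many shapes of maximal lattice-free polyhedra. Then the closure $\bigcap_{L\in\mathcal L}R_L(P)$ is determined by finitely many members (see [1] and [2, Theorem 1.1]). For such families our results therefore also decide whether finitely many rounds of the closure suffice. The different question of approximating a corner polyhedron in a single round is studied in [4].

We do not characterize the individual inequalities of finite rank for arbitrary non-invariant families. An example at the end of Section 2 shows that (i) and (ii) are not sufficient there.

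Our induction on faces, by tilting inequalities, comes from Jörg [12], Del Pia and Weismantel [9] and Del Pia [8]. Their arguments rest on the convergence of split cuts to $P_I$ [15, 9], for which we prove a substitute. The main new steps are the dimension count in Lemma 3 and the matching use of unimodular shears in Lemmas 7 and 8.

Section 2 proves Theorem 1, and Section 3 proves the corollaries. In both we write $t(x,y):=cx+dy-\gamma$, and we write $\Lambda_Q(M)$ when $\Lambda(M)$ is taken with respect to a polyhedron $Q$ other than $P$.

## 2 Main result

We begin with two elementary observations.

**Observation 1.** *Let $Q$ be a polyhedron, and let $g,s_1,\dots,s_k$ be affine functions. Suppose that $g\le0$ on the set $\{p\in Q:s_1(p)\le0,\dots,s_k(p)\le0\}$. If this set is nonempty, or if $g$ is bounded above on $Q$, then $g\le\sum_i\lambda_is_i$ on $Q$ for some $\lambda_i\ge0$.*

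*Proof.* If the set is nonempty, this is Farkas' lemma. If it is empty, some nonnegative combination of the $s_i$ is at least $1$ on $Q$, and a large multiple of it dominates $g$. ∎

**Observation 2.** *Convex combinations of inequalities of finite $\mathcal L$-rank have finite $\mathcal L$-rank. Furthermore, let $g$ be affine and let $L\in\mathcal L$. Suppose that for each facet function $s$ of $L$ there is $\lambda\ge0$ such that $g\le\lambda s$ has finite $\mathcal L$-rank. Then $g\le0$ has finite $\mathcal L$-rank.*

*Proof.* The maps $R_L$ are monotone and satisfy $R_L(Q)\subseteq Q$. By concatenating sequences, any finitely many iterates contain a common iterate. This gives the first statement. In the second, $g\le0$ is an $L$-disjunctive cut for the common iterate. ∎

The next lemma is the source of the new obstruction.

**Lemma 3.** *Let $Q$ be a polyhedron, let $t\le0$ be valid for $Q_I$, and let $M\subseteq\operatorname{proj}Q_I^\ge$ be a nonempty polyhedron. Let $\ell$ be an affine function vanishing on $M$. If $t\le\ell$ is an $L$-disjunctive cut for $Q$ that is not valid for $Q$, then $M\subseteq L$ and $\operatorname{codim}_L(M)\le\dim\Lambda_Q(M)+1$.*

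*Proof.* The function $t-\ell$ is nonpositive on $Q_I\neq\emptyset$. Since $\operatorname{rec}Q=\operatorname{rec}Q_I$, it is bounded above on $Q$. By Observation 1, for each facet function $s$ of $L$ there is $\lambda_s\ge0$ with
$$t\le\ell+\lambda_s s\quad\text{on }Q.$$
As $t\le\ell$ is not valid for $Q$, every $\lambda_s$ is positive. Each $x\in M$ is the projection of a point of $Q$ with $t=\ell=0$, so $s(x)\ge0$. Hence $M\subseteq L$.

Let $k:=\operatorname{codim}_L(M)$, and choose $k$ linearly independent facet functions $s$ that vanish on $M$. The corresponding functions $\ell+\lambda_ss$ are affinely independent and belong to $\Lambda_Q(M)$. Thus $\dim\Lambda_Q(M)\ge k-1$. ∎

**Lemma 4.** *Let $\mathcal L$ be any family, and let $t\le0$ be valid for $P_I$ but not for $P$. If (i) or (ii) of Theorem 1 fails, then $t\le0$ does not have finite $\mathcal L$-rank.*

*Proof.* Suppose that (ii) fails at a face $M$. We show by induction that $\Lambda_Q(M)=\Lambda(M)$ for every iterate $Q$. Assume this for $Q$, and let $L\in\mathcal L$. Clearly $\Lambda_Q(M)\subseteq\Lambda_{R_L(Q)}(M)$. If the inclusion were strict, Lemma 3 would give $\operatorname{codim}_L(M)\le\dim\Lambda(M)+1$, a contradiction. Since $0\notin\Lambda(M)$, the inequality $t\le0$ is valid for no iterate.

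Now suppose that (i) fails. We show by induction that, for every iterate $Q$, the set $Q^>$ is nonempty and $\operatorname{rec}Q^\ge$ has the same linear span as $\operatorname{rec}P^\ge$. Assume this for $Q$, and let $L\in\mathcal L$. By comparing dimensions, $\operatorname{proj}\operatorname{rec}Q^\ge\not\subseteq\operatorname{rec}L$. Hence some facet function $s$ of $L$ strictly decreases along some $r\in\operatorname{rec}Q^\ge$.

Let $Q':=\{(x,y)\in Q:s(x)\le0\}$, which is contained in $R_L(Q)$. Moving a point of $Q^>$ far enough along $r$ gives a point of $(Q')^>$. The cone $\operatorname{rec}(Q')^\ge$ contains $r$. For each $r'\in\operatorname{rec}Q^\ge$ it also contains $r'+\mu r$ when $\mu$ is large. So it has the same span as $\operatorname{rec}Q^\ge$, and both properties pass to $R_L(Q)$. ∎

The following lemma shows that Lemma 4 includes the necessity of $(*)$.

**Lemma 5.** *Let $t\le0$ be valid for $P_I$, and let $M$ be a nonempty face of $\operatorname{proj}P_I^\ge$. Then $\Lambda(M)=\emptyset$ if and only if $M$ meets $\operatorname{proj}P^>$.*

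*Proof.* If $\ell\in\Lambda(M)$, then $t\le\ell=0$ at all points of $P$ that project into $M$.

Conversely, assume that $M$ misses $\operatorname{proj}P^>$, and let $z\in\operatorname{relint}M$. Then $t\le0$ on the nonempty set $\{(x,y)\in P:x=z\}$. Observation 1, applied to the functions $\pm(x_i-z_i)$, gives an affine function $\ell$ with $\ell(z)=0$ and $t\le\ell$ on $P$. Since $M\subseteq\operatorname{proj}P^\ge$, we have $\ell\ge0$ on $M$. As $z\in\operatorname{relint}M$, the function $\ell$ vanishes on $M$. ∎

We turn to sufficiency. Say that $\mathcal L$ *covers* a linear subspace $W\subseteq\mathbb R^m$ if every translate of $W$ without integral points lies in the interior of a member of $\mathcal L$. The next lemma replaces the convergence theorem for split closures.

**Lemma 6.** *Let $g$ be an affine function that is bounded above on $P$ and negative on $P_I$. Let $R$ be the face of $\operatorname{rec}P$ along which $g$ is constant, and let $W$ be the linear span of $\operatorname{proj}R$. If $\mathcal L$ covers $W$, then $g\le0$ has finite $\mathcal L$-rank.*

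*Proof.* We may assume $P\ne\emptyset$. For $u\in W^\perp$ define
$$\varphi(u):=\inf\{\beta:\ g\le ux+\beta\text{ has finite }\mathcal L\text{-rank}\},\qquad \psi(u):=\sup_{P_I}\,(g-ux).$$
By Observation 2, $\varphi$ is convex. The cone $\operatorname{rec}P$ is generated by $R$ and by finitely many vectors along which $g$ strictly decreases. Hence $g-ux$ is bounded above on $P$ for all $u$ near $0$ in $W^\perp$. Near $0$, therefore, $\varphi<+\infty$, and $\psi$ is either continuous or identically $-\infty$.

Suppose that the conclusion fails. Then $\varphi(0)\ge0>\psi(0)$. It follows that $\varphi$ is finite and continuous near $0$, and differentiable on a dense set there [16, Theorems 7.2, 10.1 and 25.5]. Choose a point $u$ of differentiability near $0$ with $\varphi(u)>\psi(u)$. There is $z\in\mathbb R^m$ such that, for $v\in W^\perp$,
$$\varphi(u+v)\ge\varphi(u)-vz,\qquad\varphi(u+v)=\varphi(u)-vz+o(\|v\|).\tag{1}$$
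We may replace $z$ by any point of $z+W$.

Assume first that $z+W$ contains an integral point, and take $z$ integral. Let $Q:=P+\operatorname{span}R$ and $h:=g-ux$. The function $h$ is constant along $\operatorname{span}R$ and bounded above on $Q$. We claim that $h\ge\varphi(u)$ at some point of $Q$ with $x=z$.

Otherwise there is $\alpha<\varphi(u)$ such that $h\le\alpha$ at all such points. Observation 1 then gives $v$ with $h\le\alpha+v(x-z)$ on $Q$. Since $Q$ and $h$ are invariant under translation by $\operatorname{span}R$, we have $v\in W^\perp$. Thus $\varphi(u+v)\le\alpha-vz$, contrary to (1). This proves the claim.

To the point given by the claim, add a large integer multiple of an integral vector in $\operatorname{relint}R$. The result is an $x$-integral point of $P$ with the same value of $h$. Hence $\psi(u)\ge\varphi(u)$, a contradiction.

So $z+W$ has no integral point, and $z+W\subseteq\operatorname{int}L$ for some $L\in\mathcal L$. Each facet function $s_j(x)=v_jx+\beta_j$ of $L$ satisfies $v_j\in W^\perp$ and $\beta_j>-v_jz$. By (1), for small $\lambda>0$ we have $\varphi(u+\lambda v_j)<\varphi(u)+\lambda\beta_j$ for all $j$. Hence there is $\alpha<\varphi(u)$ such that all the inequalities $g\le ux+\alpha+\lambda s_j$ have finite $\mathcal L$-rank. By Observation 2, so does $g\le ux+\alpha$. This contradicts the definition of $\varphi(u)$. ∎

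For a nonempty integral polyhedron $M$, let $E(M)$ be the vector space of affine functions that vanish on $M$. Let $0\le k\le\dim E(M)$. We call $M$ *$k$-coverable* if, for every $k$-dimensional rational polyhedral cone $D\subseteq E(M)$, some $L\in\mathcal L$ contains $M$ and has the following property: all facet functions of $L$ that vanish on $M$ belong to $D$. In particular, $0$-coverable means $\mathcal L$-included.

If $t\le0$ is valid for $P_I$, then $P_I^\ge$ is a face of $P_I$. So all faces of $\operatorname{proj}P_I^\ge$ are integral, and the definition applies to them.

**Lemma 7.** *Let $\mathcal L$ be any family, and let $t\le0$ be valid for $P_I$ but not for $P$. Assume that*

*(a) $\mathcal L$ covers every rational subspace of dimension at most $\dim\operatorname{proj}\operatorname{rec}P^\ge$, and*

*(b) every nonempty face $M$ of $\operatorname{proj}P_I^\ge$ is $k$-coverable for some $k\le\dim\Lambda(M)+1$.*

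*Then $t\le0$ has finite $\mathcal L$-rank.*

*Proof.* Suppose first that $P_I^\ge=\emptyset$. If $t$ is bounded above on $P$, apply Lemma 6 to $g=t$. Otherwise $P_I=\emptyset$, and $t$ strictly increases along some vector of $\operatorname{rec}P$. Then $\operatorname{rec}P$ and $\operatorname{rec}P^\ge$ have the same span, and Lemma 6 with $g\equiv1$ shows that some iterate is empty.

From now on let $N:=\operatorname{proj}P_I^\ge$ be nonempty. Let $\Gamma$ be the convex set of affine functions $\ell$ on $\mathbb R^m$ for which $t\le\ell$ has finite $\mathcal L$-rank. We must show that $0\in\Gamma$.

Write $P_I=\operatorname{conv}V+\operatorname{cone}U$ with $V$ and $U$ finite. The face $P_I^\ge$ is generated by the points of $V$ at which $t=0$ and the vectors of $U$ along which $t$ is constant. Choose an open ball $B$ around the zero function, so small that for every $\ell\in B$ the function $t-\ell$ is negative at the other points of $V$ and strictly decreases along the other vectors of $U$. Put
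$$\Theta:=\{\ell\in B:\ell\ge0\text{ on }N\},\qquad Z(\ell):=\{x\in N:\ell(x)=0\}.$$
For $\ell\in\Theta$, the set $Z(\ell)$ is a face of $N$. We prove that every $\ell\in\Theta$ lies in $\Gamma$, by induction on $\dim Z(\ell)$. This suffices because $0\in\Theta$.

If $Z(\ell)=\emptyset$, then $t-\ell$ is negative on $V$ and nonincreasing along $U$. So it is negative on $P_I$ and bounded above on $P$. The recession directions along which it is constant lie in $\operatorname{rec}P^\ge$. By (a) and Lemma 6, $\ell\in\Gamma$.

For the inductive step, fix a nonempty face $M$ of $N$, and let $\Theta_M:=\{\ell\in\Theta:Z(\ell)=M\}$. Fix finitely many points and rays that generate $N$. A function $\ell\in E(M)\cap B$ lies in $\Theta_M$ if and only if it is positive at the generating points outside $M$ and strictly increases along the generating rays outside $\operatorname{rec}M$. Hence $\Theta_M$ is open in $E(M)$.

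**Claim.** *Let $\ell\in\Theta_M$, and let $L\in\mathcal L$ contain $M$. Suppose that for each facet function $s$ of $L$ vanishing on $M$ there is $\lambda\ge0$ with $\ell+\lambda s\in\Gamma$. Then $\ell\in\Gamma$.*

*Proof of claim.* Let $s$ be a facet function of $L$ that does not vanish identically on $M$. For small $\lambda>0$, the function $\ell+\lambda s$ lies in $B$ and still satisfies the strict conditions above. It is also nonnegative on $M$. Thus it belongs to $\Theta$, and
$$Z(\ell+\lambda s)=\{x\in M:s(x)=0\}.$$
This is a proper face of $M$, possibly empty, so $\ell+\lambda s\in\Gamma$ by induction. Observation 2 now gives $\ell\in\Gamma$. ⋄

Let $k$ be as in (b). If $k=0$, the claim gives $\Theta_M\subseteq\Gamma$ at once.

Let $k\ge1$. The rational polyhedron $\Lambda(M)\subseteq\Gamma\cap E(M)$ contains a rational simplex $\Delta$ of dimension $k-1$. Take a rational function $\ell\in\Theta_M\setminus\operatorname{aff}\Delta$. Then $D:=\operatorname{cone}(\Delta-\ell)$ is a $k$-dimensional rational cone in $E(M)$. Let $L$ be the member of $\mathcal L$ that $k$-coverability provides for $D$. Each facet function $s$ of $L$ vanishing on $M$ is a nonzero element of $D$. Hence $\ell+\lambda s\in\Delta\subseteq\Gamma$ for some $\lambda>0$, and the claim gives $\ell\in\Gamma$.

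Since $\dim\Delta<\dim E(M)$, the functions $\ell$ just considered are dense in the open set $\Theta_M$. Every element of $\Theta_M$ is therefore a convex combination of them, and $\Theta_M\subseteq\Gamma$. ∎

It remains to check the hypotheses of Lemma 7 for invariant families. We use Lovász's theorem [13] (see [3] for a proof). Up to an affine unimodular transformation, a maximal lattice-free polyhedron has the form $L'\times\mathbb R^w$, where $L'\subseteq\mathbb R^{m-w}$ is a polytope with an integral point in the relative interior of each facet.

**Lemma 8.** *Let $\mathcal L$ be an invariant family.*

*(a) If $M$ is a nonempty integral polyhedron and $k:=\operatorname{codim}_{\mathcal L}(M)$ is finite, then $M$ is $k$-coverable.*

*(b) If $L\in\mathcal L$ is maximal, then $\mathcal L$ covers every rational subspace of dimension at most $\dim\operatorname{rec}L$.*

*Proof.* (a) The case $k=0$ is trivial, so let $k\ge1$. By invariance we may assume $\operatorname{aff}M=\{x:x_1=\dots=x_q=0\}$. Then $E(M)$ is the space $\mathbb R^q$ of linear forms in $x_1,\dots,x_q$.

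Take $L\in\mathcal L$ with $\operatorname{codim}_L(M)=k$, and let $C$ be the cone generated by its facet functions that vanish on $M$. This cone is rational and $k$-dimensional. It is pointed, because its generators are all positive at an interior point of $L$.

Every $A\in GL_q(\mathbb Z)$, acting on $E(M)$, is induced by a unimodular transformation of $\mathbb R^m$ that fixes $M$ pointwise. Hence $AC$ is the corresponding cone of another member of $\mathcal L$ containing $M$. Given a $k$-dimensional rational cone $D$, it thus suffices to find $A$ with $AC\subseteq D$.

The group $GL_q(\mathbb Z)$ acts transitively on the rational subspaces of dimension $k$. So we may assume that $C$ and $D$ both span $\mathbb R^k\times\{0\}$, and work with $GL_k(\mathbb Z)$. If $k=1$, then $D$ contains $C$ or $-C$.

If $k\ge2$, choose a nonzero integral vector $v$ in the interior of $D$, and a primitive integral linear form $\pi$ with $\pi(v)=0$. Some primitive integral form is positive on $C\setminus\{0\}$, and $GL_k(\mathbb Z)$ acts transitively on primitive forms. After replacing $C$ by an image, we may therefore assume that $\pi$ is positive on $C\setminus\{0\}$. For $\mu\in\mathbb N$ the shear
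$$s\mapsto s+\mu\,\pi(s)\,v$$
is unimodular. For large $\mu$ it sends every generator of $C$ into $D$.

(b) Write $L=L'\times\mathbb R^w$ as in Lovász's theorem. Choose integral points in the relative interiors of two distinct facets of $L'$. The open segment between them lies in $\operatorname{int}L'$, so their difference is primitive. We may assume that the two points are $0$ and $e_1$.

By invariance it is enough to cover $W=\{0\}^p\times\mathbb R^{m-p}$, where $m-p\le w$. We have $L=L''\times\mathbb R^{m-p}$, and the interior of $L''\subseteq\mathbb R^p$ contains the open segment from $0$ to $e_1$. We show that every $z\in\mathbb R^p\setminus\mathbb Z^p$ is sent into $\operatorname{int}L''$ by some affine unimodular transformation of $\mathbb R^p$.

If $z$ is rational or $p=1$, then $z=\alpha v$ with $v$ primitive and $\alpha\notin\mathbb Z$. Hence $z$ can be sent to $(\alpha-\lfloor\alpha\rfloor)e_1$.

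Otherwise we may assume that $z_p$ is irrational, so that its multiples are dense modulo $1$. Adding integer multiples of $z_p$ and integers to the other coordinates, we bring $(z_1,\dots,z_{p-1})$ as close as we wish to $(\tfrac12,0,\dots,0)$. We can do so with $z_1$ irrational, since at most one multiple makes it rational. Adding an integer multiple of $z_1$ and an integer to $z_p$, we then bring $z_p$ as close as we wish to $0$. The resulting point is near $\frac12e_1\in\operatorname{int}L''$. ∎

We can now prove the main result.

**Proof of Theorem 1.** Necessity, for every family, is Lemma 4. For sufficiency, condition (i) and Lemma 8(b) give hypothesis (a) of Lemma 7. Condition (ii) and Lemma 8(a) give hypothesis (b). ∎

Maximality enters only through Lemma 8(b). For a polytope $P$, hypothesis (a) of Lemma 7 just says that the interiors of the members cover $\mathbb R^m\setminus\mathbb Z^m$. This proves the variant mentioned after Theorem 1.

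Invariance cannot be dropped. Let $\mathcal L$ consist of the splits $\{x\in\mathbb R^2:\beta\le x_i\le\beta+1\}$, for which Owen and Mehrotra [15] observed that convergence need not be finite. Consider the inequality $-x_1-x_2\le0$ and
$$P=\operatorname{conv}\{(-\tfrac12,-\tfrac12),\,(2,-1),\,(-1,2)\}.$$
Here $P_I^\ge=\{0\}$, and (i) and (ii) hold. However, the origin is an interior point of every iterate. Indeed, a split that does not contain the origin leaves a neighborhood of it. A split that contains the origin leaves a half-disc centered there, together with one of the two integral vertices strictly on the other side.

## 3 Corollaries

**Proof of Corollary 2.** Suppose that $K$ has finite $\mathcal L$-rank. Fix a rational point $f\in\operatorname{int}K$, and scale the facet functions $s_j$ of $K$ so that $s_j(f)=1$. Let
$$P:=\{(x,y)\in\mathbb R^{m+1}:y\le s_j(x)\text{ for all }j\}.$$
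The inequality $y\le0$ is a $K$-disjunctive cut and is not valid for $P$. We have $\operatorname{proj}\operatorname{rec}P^\ge=\operatorname{rec}K$ and $\operatorname{proj}P_I^\ge=K_I$.

By Farkas' lemma, $y\le\ell(x)$ is valid for $P$ if and only if $\ell$ is a convex combination of the $s_j$ plus a nonnegative constant. For a nonempty face $N$ of $K_I$, it follows that
$$\Lambda(N)=\operatorname{conv}\{s_j:s_j=0\text{ on }N\}.$$
These functions lie in the affine hyperplane $\{\ell:\ell(f)=1\}$, so $\dim\Lambda(N)=\operatorname{codim}_K(N)-1$. Conditions (i) and (ii) of Theorem 1 are thus the stated conditions.

Conversely, assume the stated conditions. Let $t\le0$ be a $K$-disjunctive cut for a polyhedron $P$; we may assume $P^>\ne\emptyset$. Then $\operatorname{proj}P^>\subseteq\operatorname{int}K$, and $P^\ge$ is the closure of $P^>$. Hence $\operatorname{proj}P^\ge\subseteq K$, which gives (i).

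Let $M$ be a nonempty face of $\operatorname{proj}P_I^\ge$. Since $M$ is integral, $M\subseteq K_I$. Let $N$ be the smallest face of $K_I$ containing $M$, so that $\operatorname{relint}M\subseteq\operatorname{relint}N$. An affine function that is nonnegative on $N$ vanishes on $M$ if and only if it vanishes on $N$. Thus $\operatorname{codim}_L(M)=\operatorname{codim}_L(N)$ whenever $L\supseteq N$. Applying Lemma 3 to $K$ with $\ell=0$, we obtain
$$\operatorname{codim}_{\mathcal L}(M)\le\operatorname{codim}_{\mathcal L}(N)\le\operatorname{codim}_K(N)=\operatorname{codim}_K(M)\le\dim\Lambda(M)+1.$$
So (ii) holds, and Theorem 1 applies. ∎

**Proof of Corollary 3.** (a) ⇒ (b). When $n=0$, no face of $P_I^\ge$ meets $P^>$, so $(*)$ always holds.

(b) ⇒ (c). Suppose that $z\notin\mathbb Z^m$ lies in the interior of no member of $\mathcal L$. Let $P$ be a rational box that contains $z$ and no integral point. Every iterate contains $z$, so the inequality $0\le-1$ contradicts (b).

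Now let $H=\{x:ax\ge\beta\}$ with $a$ primitive and $\beta\in\mathbb Z$. In its bounding hyperplane, choose an $(m-1)$-dimensional integral polytope $M\supseteq B$ with an integral point in its relative interior. Let $P:=\operatorname{conv}(M\cup\{p\})$, where $p$ is rational and $ap=\beta+\frac12$. Then $P_I=M$.

By (b), there are an iterate $Q$ and $L\in\mathcal L$ such that $ax\le\beta$ is an $L$-disjunctive cut for $Q$ and is not valid for $Q$. Lemma 3 gives $M\subseteq L$. Some facet function $s$ of $L$ vanishes at the integral point in $\operatorname{relint}M$, and hence on all of $M$. So $s$ is a multiple of $ax-\beta$. The multiple is positive because $s>0$ on $Q^>\neq\emptyset$. Thus $B\subseteq L\subseteq H$.

(c) ⇒ (a). If $P^>=\emptyset$ there is nothing to prove. Otherwise $(*)$ is necessary by Lemmas 4 and 5. Assume $(*)$. Hypothesis (a) of Lemma 7 holds because $P$ is bounded, and the faces that meet $\operatorname{proj}P^>$ are $0$-coverable.

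Let $M$ be any other nonempty face of $\operatorname{proj}P_I^\ge$. By Lemma 5, $\Lambda(M)$ is nonempty. It does not contain $0$, so $\dim E(M)\ge1$. It suffices to show that $M$ is $1$-coverable.

Let $s\in E(M)$ be nonzero and rational, so that $\{s=0\}$ is an integral hyperplane. In it choose an $(m-1)$-dimensional polytope $B$ with $M\subseteq\operatorname{relint}B$. By (c), some $L\in\mathcal L$ satisfies $B\subseteq L\subseteq\{s\ge0\}$. A facet function of $L$ that vanishes on $M$ vanishes on $B$, so it is a positive multiple of $s$. Hence $M$ is $1$-coverable, and Lemma 7 applies. ∎

We verify the two statements that follow Corollary 3 in the introduction. For every integer $\nu\ge m$, the simplex
$$\{x\ge0:(\nu-m+1)x_1+x_2+\dots+x_m\le\nu\}$$
is lattice-free and has an integral point in the relative interior of each facet, so it is maximal. Its facet in $\{x_1=0\}$ becomes arbitrarily large as $\nu$ grows. Together with Lemma 8(b), this shows that the unimodular images of these simplices satisfy (c).

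On the other hand, a maximal lattice-free polyhedron that is not a split has the form $L'\times\mathbb R^w$ with $w\le m-2$. If it contains a unimodular image of $\{0\}\times[0,\nu]^{m-1}$, then some edge direction of this cube lies outside the lineality space. So $L'$ has at least $\nu+1$ integral points. With finitely many shapes this is impossible for large $\nu$, and (c) fails.

**Proof of Corollary 4.** Take the inequality $x_1\le0$ and the polytopes
$$P:=[-\tfrac12,\tfrac12]^2\times[0,\tfrac12]^{m-3}\times[0,m],\qquad P':=\{x\in P:x_1\ge0\}.$$
Both have as integer hull the segment $M$ from $0$ to $me_m$, and $P^\ge=(P')^\ge=P'$.

Let $T:=\{x\ge0:\sum_ix_i\le m\}$, which is the above simplex with $\nu=m$. Its facet functions $x_1,\dots,x_m$ and $m-\sum_ix_i$ are nonnegative on $T$ and sum to $m$. Consider a unimodular image of $M$ contained in $T$. Between its endpoints, each facet function changes by a multiple of $m$. So one of them goes from $0$ to $m$ and another from $m$ to $0$, and the segment is an edge of $T$. Since the edges of $T$ are images of $M$, we get $\operatorname{codim}_{\mathcal L}(M)=m-1$. Directly from the definition,
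$$\Lambda_P(M)=x_1+\operatorname{cone}\{x_3,\dots,x_{m-1}\},\qquad\Lambda_{P'}(M)=x_1+\operatorname{cone}\{x_1,x_3,\dots,x_{m-1}\}.$$
These sets have dimensions $m-3$ and $m-2$. Hence (ii) fails at $M$ for $P$ and holds at $M$ for $P'$.

Each endpoint $z$ of $M$ has $\operatorname{codim}_{\mathcal L}(\{z\})\le1$, because $T$ has an integral point in the relative interior of a facet. Also $x_1\in\Lambda_{P'}(\{z\})$. So (ii) holds at the endpoints as well, and Theorem 1 gives the result. ∎

**Proof of Corollary 5.** Condition (i) holds by boundedness, and necessity follows from (ii). For sufficiency, let $M$ be a nonempty face of $\operatorname{proj}P_I^\ge$. By assumption $M$ lies in a member of $\mathcal L$.

If $\dim M=2$, then $\operatorname{codim}_{\mathcal L}(M)=0$. Otherwise $\operatorname{codim}_{\mathcal L}(M)\le1$; for a single point this follows from Lovász's theorem and invariance. By Lemma 5, it remains to consider the case where $\dim M\le1$ and $M$ meets $\operatorname{proj}P^>$.

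In that case $\operatorname{relint}M\subseteq\operatorname{proj}P^>$ by convexity [8, Lemma 1], so $\operatorname{relint}M$ has no integral point. Thus $M$ is a unimodular image of the segment from $0$ to $e_1$. This segment is $\mathcal L$-included, as shown in the proof of Lemma 8(b). Hence (ii) holds. ∎

Apply Corollary 5 to an arbitrary $K$-disjunctive cut, and to the polyhedron used in the proof of Corollary 2. It follows that, for an invariant family $\mathcal L$ of maximal lattice-free polyhedra in the plane, a lattice-free polygon $K$ has finite $\mathcal L$-rank exactly when $K_I$ lies in a member of $\mathcal L$.

For example, the integer hull of a maximal lattice-free quadrilateral is a unimodular image of the unit square, while a triangle of type 3 contains only three integral points [11]. So the images of the single triangle $\operatorname{conv}\{0,2e_1,2e_2\}$ derive all cuts from these quadrilaterals in finitely many steps, whereas all the triangles of type 3 together do not.
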